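# The cheapest input that suppresses chaos in random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying input can make a chaotic random neural network reliable. We ask how much power this takes if the input may be designed freely, but without knowledge of the couplings. For a large network with strong coupling $g$, we prove that the least power per neuron is $(1+o(1))\,g^2\ln\ln\ln g$. Below this value no input, stationary or not, keeps the maximum Lyapunov exponent bounded. The optimum is attained by a constant bias plus a fast square wave that carries a vanishing share of the power. Gaussian input is more expensive and requires $(4/\pi+o(1))\,g^2\ln g$. A Gaussian input of fixed spectral shape succeeds at an amplitude proportional to $g$ precisely if it is rough enough: white noise qualifies, while $1/f$ noise does not.

---

Randomly coupled rate neurons are chaotic when their coupling is strong [1]. A network that is to compute with its input should nevertheless respond to it reproducibly. External drive can restore this property, as is known for noise in discrete time [2] and for sinusoidal signals, whose efficacy depends on their frequency [3].

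Schuecker, Goedeke and Helias [4] located the transition exactly for white noise in continuous time. They separated two effects of the input. A static effect pushes the neurons into saturation. A dynamic effect makes the Jacobian vary so quickly that perturbations decay although the dynamics is locally expansive. Later studies have treated common input to balanced networks [5], input to a subset of the neurons [6], and colored noise [7].

Each of these works fixes a family of inputs and finds its critical amplitude. This leaves open how much the dynamic effect can achieve. White noise does not settle the matter, because its power is infinite. To our knowledge, the optimization over all inputs has not been considered.

We here solve this problem for strong coupling. We first bound the growth of perturbations from both sides by one quantity, the mean square of the time a neuron spends at threshold. This yields the optimal Gaussian input. We then construct a much cheaper input and show that, to leading order, nothing improves on it. As in [1,4], the limit of many neurons precedes that of long times. We assume stationarity neither of the input nor of the network state. The longer proofs are given in the appendices.

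## Mean-field equations for arbitrary input

We consider the network of [1,4],

$$\dot x_i=-x_i+\sum_{j=1}^N J_{ij}\tanh(x_j)+\xi_i(t),\tag{1}$$

with independent couplings $J_{ij}\sim\mathcal N(0,g^2/N)$ for $i\ne j$ and $J_{ii}=0$. An *input* is any law for the pair $(x_i(0),\xi_i)$ with $\mathbb E\,x_i(0)^2<\infty$. The pairs are drawn independently for each neuron and independently of $J$. This includes independent noises, sinusoids with random phases, and deterministic signals common to all neurons. The power of the input is

$$P=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,\xi_i(t)^2\,dt .\tag{2}$$

Finite power is understood to include finiteness of the integral for every $T$.

We measure activity in units of $g$ and write

$$X=x/g,\qquad f(X)=\tanh(gX),\qquad u_t=\frac1g\Big(e^{-t}x(0)+\int_0^te^{-(t-s)}\xi(s)\,ds\Big).$$

Inputs of infinite power are admitted if $u$ is continuous, both pathwise and in mean square. For $N\to\infty$ a typical neuron obeys (Appendix A)

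$$X_t=u_t+Y_t,\qquad \dot Y_t=-Y_t+\eta_t,\qquad Y_0=0,\qquad \mathbb E\,\eta_t\eta_s=\mathbb E\,f(X_t)f(X_s).\tag{3}$$

Here $\eta$ is a centered Gaussian process independent of $u$.

Let $y(t)$ solve the linearization of (1), starting from independent standard normal entries. Then $|y(t)|^2/N$ converges in probability to $e^{-2t}D(t,t)$, where the covariance function $D$ solves

$$D(t,s)=1+\int_0^t\!\!\int_0^s S(t',s')D(t',s')\,ds'dt',\qquad S(t,s)=\mathbb E\,f'(X_t)f'(X_s).\tag{4}$$

In a stationary state, (4) leads to the Schrödinger problem of [1,4]. In general we define the maximum Lyapunov exponent by its lower and upper values,

$$\lambda_-=-1+\liminf_{t\to\infty}\frac{\ln D(t,t)}{2t},\qquad \lambda_+=-1+\limsup_{t\to\infty}\frac{\ln D(t,t)}{2t}.\tag{5}$$

Both are at least $-1$. The input *suppresses chaos* if $\lambda_+\le0$, and $P_{\min}(g)$ denotes the infimum of the power over such inputs.

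We will use the local energy $\mathcal E(t)=\mathbb E(u_t^2+\dot u_t^2)$. Since $\xi=g(u+\dot u)$ and $2u\dot u$ is a total derivative,

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathcal E\,dt\le P/g^2 .\tag{6}$$

## Growth of perturbations and the time spent at threshold

The slope $f'$ is a peak of width $1/g$ and area $2$. For an interval $I=[t_0,t_1]$, the quantity $L_I$ below therefore measures the time spent at the threshold $X=0$:

$$L_I=\int_I f'(X_t)\,dt,\qquad Q_I=\mathbb E\,L_I^2=\iint_{I\times I}S .$$

Its mean square controls the growth of perturbations:

$$1+Q_I\ \le\ \frac{D(t_1,t_1)}{D(t_0,t_0)}\ \le\ \big(1-\sqrt{Q_I}\big)^{-2},\tag{7}$$

where the upper bound requires $Q_I<1$.

To prove (7), note that $S\ge0$, so $D$ is nondecreasing in both arguments. Hence $D(t_1,t_1)\ge D(t_0,t_0)+\iint_{I\times I}SD$, which gives the lower bound. Because $D$ is a covariance,

$$\Big(\sqrt{D(t_1,t_1)}-\sqrt{D(t_0,t_0)}\Big)^2\le D(t_1,t_1)-2D(t_0,t_1)+D(t_0,t_0)=\iint_{I\times I}SD\le Q_I\,D(t_1,t_1),$$

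which gives the upper bound.

Inequality (7) indicates where the difficulty lies. A crossing of the threshold at speed $v$ contributes $2/|v|$ to $L_I$, and such crossings occur at a rate proportional to $|v|\,dv$. Slow crossings thus contribute $\int dv/|v|$ to $Q_I$, cut off only at $|v|\sim1/g$. The same singularity makes the exponent of the autonomous network grow like $\ln g$ [8]. An input has to remove this logarithm.

## Cost of Gaussian input

We first restrict $(x(0),\xi)$ to be jointly Gaussian and centered, with an arbitrary covariance. The trade-off between power and stability is then explicit (Appendix B).

*Fix $\kappa>0$. Among centered Gaussian inputs with $P\le\kappa g^2\ln g$, the infima of $\lambda_-$ and of $\lambda_+$ both converge, as $g\to\infty$, to*

$$-1+\frac{4}{\pi\kappa}.\tag{8}$$

*The limit is attained by Ornstein–Uhlenbeck input whose correlation time equals the time constant of the neurons.*

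The least Gaussian power that suppresses chaos is therefore $(4/\pi+o(1))\,g^2\ln g$.

For comparison, consider a constant bias $\xi=gA$. At a fixed point with large $A$, the activity is Gaussian with mean $A$ and variance close to one, so $S\simeq\frac{4g}{3\sqrt{2\pi}}e^{-A^2/2}$. The usual stability condition $S\le1$ then costs $P\simeq2g^2\ln g$. The best Gaussian input improves on a bias only by the factor $2/\pi$.

An input of infinite power can avoid the logarithm, but not every such input does (Appendix B).

*Let $u=aU$, where $U$ is a continuous, stationary, centered Gaussian process with unit variance and autocorrelation $c(\tau)$. If*

$$\int_0^h\frac{d\tau}{\sqrt{1-c(\tau)}}<\infty\quad\text{for some }h>0,\tag{9}$$

*then one amplitude $a$ gives $\lambda_+<0$ for all $g$. Otherwise $\lambda_-\to\infty$ as $g\to\infty$, for every $a$.*

Condition (9) is Berman's criterion for a square-integrable local time [9]. If the spectrum of $\xi$ decays like $\omega^{-\gamma}$, then $1-c(\tau)$ is of order $\tau^{1+\gamma}$ for $0\le\gamma<1$, and of order $\tau^2\ln(1/\tau)$ for $\gamma=1$. So (9) holds exactly for $\gamma<1$.

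## Input of least power

Without the Gaussian restriction the cost is far lower. Put

$$\Lambda=\ln\ln\ln g,\qquad A=\sqrt\Lambda+3,\qquad q=e^{-(A-2)^2/2},\qquad d=Aq,$$

and give every neuron the same deterministic signal

$$\xi(t)=g\big[A+(-1)^{\lfloor t/d\rfloor}\big].\tag{10}$$

Its power is $g^2(A^2+1)=(1+o(1))\,g^2\Lambda$. Our main result consists of two matching statements, proved in Appendices C and D.

*For the input (10) and any bounded law of the initial state,*

$$\lambda_+\le-1+O(\Lambda^{-1/4})\qquad(g\to\infty).\tag{11}$$

*Conversely, for every $\delta>0$,*

$$\inf\big\{\lambda_-:\ P\le(1-\delta)\,g^2\Lambda\big\}\to\infty\qquad(g\to\infty),\tag{12}$$

*where the infimum runs over all inputs. Consequently*

$$\boxed{P_{\min}(g)=(1+o(1))\,g^2\ln\ln\ln g .}\tag{13}$$

Across this threshold the best attainable exponent falls from arbitrarily large values to $-1$, the value for uncoupled neurons.

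The three logarithms can be understood heuristically.

1. Slow crossings contribute $\ln g$ to $Q_I$, multiplied by the probability density of zero speed.
2. The square wave moves every neuron at unit speed. A slow crossing then requires the recurrent input to cancel this motion. If $\dot Y$ has variance $b^2$, the price is about $e^{-1/2b^2}$. It suffices that $1/b^2$ exceeds a multiple of $\ln\ln g$.
3. The recurrent input varies only because neurons switch their output. The bias reduces the density of neurons at threshold to about $e^{-A^2/2}$, and self-consistency makes $b$ of the same order. This gives $A^2\simeq\ln\ln\ln g$.

The converse has to exclude every other strategy, including rapid or synchronous switching of the whole population. Appendix D shows that a cheap input with bounded $Q_I$ must freeze the outputs of almost all neurons. It then shows that frozen outputs force long dwell times at threshold, unless the input keeps the neurons at a root-mean-square distance of about $\sqrt\Lambda$.

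## Discussion

The static and dynamic effects identified in [4] are most efficient in combination. A bias alone costs $2g^2\ln g$, and the best Gaussian fluctuations cost $(4/\pi)g^2\ln g$. A square wave of power $g^2$, added to the bias, lowers the total to $g^2\ln\ln\ln g$. The resulting state lies deep in the locally expansive, non-chaotic regime of [4]. The random-matrix estimate of the spectral radius of its Jacobian is $\sqrt{S(t,t)}=g^{1/2-o(1)}$, while the Lyapunov exponent tends to $-1$.

Smoothing a steep nonlinearity by a fast signal is the classical idea of dither in control theory [10,11]. Related smoothing by irregular paths underlies regularization by noise [12]. The additional feature here is that the disturbance which the dither must outrun is generated by the network itself, so the bias can weaken it. The lower bound shows that this mechanism is optimal.

In the variables of (3), $g$ is the steepness of the gain function at fixed coupling strength. Equation (12) therefore also says that no input of bounded power stabilizes the network in the limit of threshold units. White noise succeeds because of the roughness expressed by (9).

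The results are asymptotic, and the triple logarithm is not a numerical prediction for moderate $g$. It says that the optimal cost is barely more than $g^2$, yet not of that order. We have not treated the opposite order of the limits in $N$ and $t$, or inputs that depend on the couplings. The optimal input also freezes most outputs. The least power that makes a network reliable while keeping most of its neurons switching remains open.

## References

[1] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[2] L. Molgedey, J. Schuchhardt, and H. G. Schuster, Phys. Rev. Lett. **69**, 3717 (1992).

[3] K. Rajan, L. F. Abbott, and H. Sompolinsky, Phys. Rev. E **82**, 011903 (2010).

[4] J. Schuecker, S. Goedeke, and M. Helias, Phys. Rev. X **8**, 041029 (2018); arXiv:1603.01880.

[5] R. Engelken, A. Ingrosso, R. Khajeh, S. Goedeke, and L. F. Abbott, PLoS Comput. Biol. **18**, e1010590 (2022).

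[6] S. Takasu and T. Aoyagi, Phys. Rev. Res. **6**, 013172 (2024).

[7] G. Mato, F. Rigatuso, and G. Torroba, arXiv:2610.31575 (2026).

[8] A. Crisanti and H. Sompolinsky, Phys. Rev. E **98**, 062120 (2018).

[9] S. M. Berman, Trans. Amer. Math. Soc. **137**, 277 (1969).

[10] G. Zames and N. A. Shneydor, IEEE Trans. Autom. Control **21**, 660 (1976).

[11] L. Iannelli, K. H. Johansson, U. T. Jönsson, and F. Vasca, Automatica **42**, 669 (2006).

[12] R. Catellier and M. Gubinelli, Stoch. Process. Appl. **126**, 2323 (2016).

[13] G. Yang, Adv. Neural Inf. Process. Syst. **32** (2019); arXiv:1910.12478, Theorem 5.4.

[14] L. Modica, Arch. Ration. Mech. Anal. **98**, 123 (1987).

## Appendix A: The limit of many neurons

This step is standard, and we include it to cover arbitrary inputs. Fix $g$ and a time horizon, and put $\tilde J=J/g$. The vectors $Y=X-u$ and $y$ satisfy

$$Y_t=\int_0^te^{-(t-s)}\tilde Jf(X_s)\,ds,\qquad y_t=e^{-t}y_0+\int_0^te^{-(t-s)}\tilde J\,[f'(X_s)y_s]\,ds .$$

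Define $X^h,y^h$ by evaluating $f(X_s)$ and $f'(X_s)y_s$ at the preceding point of a grid with spacing $h$. In this scheme we also fill the diagonal of $\tilde J$ with independent $\mathcal N(0,1/N)$ entries, which changes the matrix by $o(1)$ in operator norm.

We use the following theorem [13]. Suppose finitely many vectors are generated from initial vectors with i.i.d. Gaussian coordinates, by multiplication with $\tilde J$ and by coordinatewise measurable maps of polynomial growth. Then coordinate averages of such maps converge to expectations. In these expectations the products $\tilde Jv$ are jointly centered Gaussian and independent of the initial vectors, and $\tilde Jv$, $\tilde Jv'$ have covariance $\lim v\cdot v'/N$.

The theorem applies because the grid values of $u_i$ can be written as measurable functions of a Gaussian variable, and they enter only through bounded functions. The limiting fields $\eta=\tilde Jf(X)$ and $\zeta=\tilde J[f'(X)y]$ have cross-covariance $\mathbb E f(X_s)f'(X_t)y_t$. By induction over the grid this vanishes, and $y$ is centered Gaussian and independent of $X$. Hence $\mathbb E\zeta_t\zeta_s=S(t,s)\,\mathbb Ey_ty_s$. We obtain the discretized forms of (3) and (4), with $D(t,s)=e^{t+s}\mathbb Ey_ty_s$.

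The derivatives of $f$ are bounded. By Gaussian interpolation, $\mathbb Ef(X_t)f(X_s)$ and $S(t,s)$ are therefore Lipschitz functions of the covariance of $Y$ in the supremum norm. Picard iteration and Gronwall's inequality give a unique solution of (3) and (4), and the discretized solutions converge to it as $h\to0$.

It remains to control the discretization at finite $N$. Let $|v|_p=(N^{-1}\sum_i|v_i|^p)^{1/p}$. With probability tending to one, $\|\tilde J\|\le3$. Gronwall's inequality and the mean-square continuity of $u$ then give $|X-X^h|_2\to0$ as $N\to\infty$ followed by $h\to0$. For the linearized equation we use

$$\big|(f'(X)-f'(X^h))\,y^h\big|_2\le C\,|X-X^h|_2^{1/2}\,|y^h|_4 .$$

The last factor converges to a Gaussian moment that is bounded uniformly in $h$. A second application of Gronwall's inequality gives $|y-y^h|_2\to0$.

**Notation for the remaining appendices.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mathbb P)$, and

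$$f_t=f(X_t),\qquad m_t=\int_0^te^{-(t-s)}f_s\,ds .$$

By (3), the families $(\eta_t,Y_t)_t$ and $(f_t,m_t)_t$ have the same scalar products. In particular $\|\eta_t\|\le1$, $\|Y_t\|\le1$ and $\|\dot Y_t\|\le2$. Note also that

$$f'=g(1-f^2),\qquad \int f'=2,\qquad f'(z)\le4ge^{-2g|z|}.$$

For a given lag $\tau$ we write $\Delta u=u_{t+\tau}-u_t$, and likewise for $X$ and $Y$.

## Appendix B: Gaussian input

### 1. Bounds on the slope correlation

For centered Gaussian input, $X$ is centered Gaussian. Let $C$ be the covariance matrix of $(X_t,X_{t+\tau})$ and let $g\ge1$. The Fourier transform of $f'$ is $2z/\sinh z$ with $z=\pi\omega/2g$. Since $\sinh z/z\le e^{z^2/6}$, it is at least $2e^{-\omega^2/2g^2}$. Fourier inversion and Hadamard's inequality give

$$S(t,t+\tau)\ge\frac{2/\pi}{\sqrt{\det(C+g^{-2}\mathbb 1)}}\ge\frac{2/\pi}{\sqrt{(\|u_t\|^2+2)\,(\|\Delta u\|^2+4\tau^2+2g^{-2})}} .\tag{B1}$$

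If $u$ is stationary with covariance $a^2c(\tau)$, we condition on $Y$ and bound the density of $u$ by its maximum. This gives

$$S(t,t+\tau)\le\bar S(\tau):=\min\Big\{\frac{2}{\pi a^2\sqrt{1-c(\tau)^2}},\ \frac{2g}{\sqrt{2\pi}\,a}\Big\}.\tag{B2}$$

### 2. Proof of (8)

For $\tau\ge1/g$, (B1) and the inequality of arithmetic and geometric means yield

$$S(t,t+\tau)\ge\frac{4}{\pi\tau}\,\frac1{\|u_t\|^2+\|\Delta u/\tau\|^2+8}.$$

Let $I$ have length $h$, and let $\bar{\mathcal E}$ be the mean of $\mathcal E$ over $I$. The integral of the last denominator over those $t$ with $t,t+\tau\in I$ is at most $h(\bar{\mathcal E}+8)$. By the Cauchy–Schwarz inequality,

$$Q_I\ge\frac8\pi\int_{1/g}^h\frac{(h-\tau)^2}{h(\bar{\mathcal E}+8)}\,\frac{d\tau}\tau\ge\frac{8h}{\pi}\,\frac{\ln(gh)-2}{\bar{\mathcal E}+8}.$$

For $B>0$, the function $z\mapsto\ln(1+B/(z+8))$ is convex and decreasing. Applying (7) on consecutive intervals and using (6), we find for large $g$

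$$\lambda_-\ge-1+\frac1{2h}\ln\Big(1+\frac{8h}\pi\,\frac{\ln(gh)-2}{\kappa\ln g+8}\Big).$$

Letting $g\to\infty$ and then $h\to0$ gives the lower bound in (8).

For the upper bound take $\mathbb E\xi(t)\xi(s)=g^2p\,e^{-|t-s|}$ with $p=\kappa\ln g$, and choose $x(0)$ so that $u$ is stationary. Then $a^2=p/2$ and $c(\tau)=(1+\tau)e^{-\tau}$, so that $(1-c^2)^{-1/2}\le\tau^{-1}+O(1)$. Fix $k>8/\pi\kappa$. Splitting the integral at $\tau=1/g$, we obtain from (B2)

$$\vartheta:=\frac2k\int_0^\infty\bar S(\tau)e^{-k\tau/2}d\tau\le\frac1k\Big(\frac4{\sqrt{\pi p}}+\frac{8(\ln g+C_k)}{\pi p}\Big)<1$$

for large $g$. Let $M=\max_{t\le T}e^{-kt}D(t,t)$. Because $D$ is a covariance, $D(t,s)\le Me^{k(t+s)/2}$ for $t,s\le T$. Equation (4) then gives $M\le1+\vartheta M$. Thus $M$ is bounded independently of $T$, and $\lambda_+\le-1+k/2$.

### 3. Proof of the criterion (9)

If (9) holds, decrease $h$ so that $c\ge0$ on $[0,h]$. By (B2), every interval of length $h$ has

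$$Q_I\le\frac{4h}{\pi a^2}\int_0^h\frac{d\tau}{\sqrt{1-c(\tau)}},$$

uniformly in $g$. For large $a$, (7) gives $\lambda_+<0$.

Suppose that (9) fails. Either $c\equiv1$, or the spectral representation shows that $1-c(\tau)\ge\text{const}\cdot\tau^2$ near zero. In both cases $\int_0(1-c(\tau)+\tau^2)^{-1/2}d\tau=\infty$. By (B1) and monotone convergence, $Q_I\to\infty$ as $g\to\infty$, uniformly over unit intervals. Then (7) gives $\lambda_-\to\infty$.

## Appendix C: The biased square wave

We prove (11). Here $\lesssim$ means inequality up to an absolute constant, $g$ is large, and all times are late enough for the transients to have decayed. We condition on $u_0$ where needed. All bounds are uniform over its bounded support.

The filtered square wave has modulus at most $d$, so $|u_t-A|\le2d$. On each half period, $\dot u=A\pm1-u$ has a fixed sign and $|\dot u|\ge0.9$.

Since $\|Y_t\|\le1$ and $A$ is large, $\mathbb Ef_t\ge0.9$, and hence $\mathbb Em_t\ge0.8$. Every convex combination of $Y_s$ and $Y_t$ therefore has norm between $0.8$ and $1$. It follows that every convex combination $V$ of $X_s$ and $X_t$ has density at most $q$ on $[-1,1]$. Outside this interval $f'$ is exponentially small in $g$, so

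$$\mathbb E\,f'(V)(1+|V|)\lesssim q.\tag{C1}$$

### 1. The recurrent input is slow

Let $V$ be a convex combination of $X_t$ and $X_{t+\tau}$. Gaussian regression gives

$$\mathbb E\big[\,|\Delta X|\ \big|\ V\big]\lesssim d+\|\Delta Y\|\,(A+|V|).$$

We integrate $f'$ along the segment from $X_t$ to $X_{t+\tau}$ and use (C1) to obtain

$$\|f_{t+\tau}-f_t\|^2\le2\,\mathbb E|f_{t+\tau}-f_t|\lesssim q\,(d+A\|\Delta Y\|).$$

By Jensen's inequality,

$$\|\dot Y_t\|^2=\|f_t-m_t\|^2\le e^{-t}+\int_0^te^{-\tau}\|f_t-f_{t-\tau}\|^2d\tau .$$

Let $b=\limsup_t\|\dot Y_t\|$. Fatou's lemma gives $b^2\lesssim q(d+Ab)=Aq(q+b)$, so $b\lesssim Aq$. At late times we therefore have

$$\|\dot Y_t\|\le B:=C_0Aq\tag{C2}$$

with an absolute constant $C_0$. Because $q^{-2}\ge e^{\Lambda+2\sqrt\Lambda}$ and $e^\Lambda=\ln\ln g$,

$$e^{-1/16B^2}\ln g\to0 .\tag{C3}$$

### 2. One half period

Let $t$ and $t+\tau$ lie in the same half period, and condition on $X_t=z$ with $|z|\le1$. Then $\Delta X$ is Gaussian with standard deviation at most $B\tau$. Its mean differs from $\Delta u$ by $O(AB\tau)=o(\tau)$, and so has modulus at least $3\tau/4$.

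On $[-\tau/4,\tau/4]$ the density of $\Delta X$ is therefore $\lesssim\tau^{-1}e^{-1/16B^2}$. Outside this interval, $f'(z+\Delta X)\le4ge^{g|z|-g\tau/4}$. Using also $f'\le g$, we get

$$\mathbb E\big[f'(X_{t+\tau})\mid X_t=z\big]\lesssim ge^{g|z|-g\tau/4}+\min\{g,\ \tau^{-1}e^{-1/16B^2}\}.$$

We multiply by $f'(z)$ and integrate against the density of $X_t$, noting that $\int f'(z)e^{g|z|}dz\lesssim1$. Including the contribution of $|z|>1$, this gives

$$S(t,t+\tau)\lesssim q\Big(ge^{-g\tau/4}+\min\{g,\tau^{-1}e^{-1/16B^2}\}\Big)+g^2e^{-2g}.$$

By (C3), the integral over $0<\tau<d$ is $\lesssim q$. Hence $Q\lesssim qd$ for each half period.

A unit interval $I$ meets at most $1/d+2$ half periods. By the triangle inequality in $L^2$,

$$\sqrt{Q_I}\lesssim\sqrt{qd}\,/d=A^{-1/2}.$$

The upper bound in (7) now proves (11).

## Appendix D: Lower bound for arbitrary input

We prove the following statement about a single block of time.

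*For $0<\delta<1/2$ there is a length $n$ with this property. For every $K$, all sufficiently large $g$, every input of finite power, and every interval $I$ of length $n$,*

$$\frac1n\int_I\mathcal E\,dt\le(1-\delta)\Lambda\quad\Longrightarrow\quad Q_I>K.\tag{D1}$$

This implies (12). Indeed, let $P\le(1-2\delta)g^2\Lambda$ and divide time into blocks of length $n$. By (6) and Markov's inequality, the blocks that satisfy the hypothesis of (D1) have lower density at least $\delta$. Then (7) gives $\lambda_-\ge-1+(\delta/2n)\ln(1+K)$, and $K$ is arbitrary.

To prove (D1), choose $\iota\in(0,1/10)$, then $n_1$, then $n\ge n_1+1$, such that

$$e^{-(n_1-3)}\le\iota,\qquad\frac{(1-\delta)\,n}{(1-3\iota)^2(n-n_1)}\le1-\frac\delta2 .\tag{D2}$$

Relabel time so that $I=[0,n]$. Assume the hypothesis of (D1) and, for a contradiction, $Q_I\le K$. Constants in $\lesssim$ may now depend on $\delta$ and $K$. We put

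$$\varepsilon=\Lambda e^{-\Lambda}=\Lambda/\ln\ln g .$$

The assumptions give

$$\mathbb EL_I\lesssim1,\qquad\int_I\|\dot X_t\|^2dt\lesssim\Lambda,\qquad\int_I(1-\|\eta_t\|^2)\,dt=\frac{\mathbb EL_I}{g}\lesssim\frac1g .\tag{D3}$$

Let $r(t)=\|Y_t\|$, which is Lipschitz with constant $2$. Where $r>0$, define the direction $\nu_t=Y_t/r$ and the overlap $\theta(t)=\langle\eta_t,\nu_t\rangle$. Elsewhere put $\theta=0$. Where $r>0$, the function $\theta$ is continuous, and (3) gives

$$\dot r=\theta-r,\qquad\|\dot\nu\|\le\sqrt{1-\theta^2}\,/\,r .\tag{D4}$$

Given $Y_t$, the velocity $\dot Y_t$ has second moment at most $4+4Y_t^2/r^2$. We integrate $f'$ against the Gaussian density of $Y_t$ and use $\int f'=2$ to obtain

$$r\,\mathbb E f'(X_t)|\dot X_t|^j\lesssim1+\mathbb E|\dot u_t|^j,\qquad j=1,2.\tag{D5}$$

### 1. The recurrent input can hardly turn

We show that

$$\int_Ir^2(1-\theta^2)\,dt\lesssim\varepsilon .\tag{D6}$$

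For $1/g\le\tau\le g^{-3/4}$, let $\mu_\tau(t)\in[0,1]$ be the smallest eigenvalue of the covariance matrix of $(Y_t,\Delta Y/\tau)$. The determinant of this matrix is at most $4$. Put

$$\mathcal E_\tau(t)=1+\|u_t\|^2+\|\Delta u/\tau\|^2,\qquad\text{so that}\qquad\int_0^{n-\tau}\mathcal E_\tau\,dt\lesssim\Lambda .$$

On the event $|X_t|\le1/2g$, $|\Delta X|\le1/2g$, the slopes at both times are $\gtrsim g$. Given $u$, this event says that $(Y_t,\Delta Y/\tau)$ lies in a box centered at $-(u_t,\Delta u/\tau)$, with area $1/g^2\tau$ and sides at most $1$. We bound the Gaussian density on the box from below and average over $u$ by Jensen's inequality. The result is

$$S(t,t+\tau)\gtrsim\tau^{-1}\exp\big(-\mathcal E_\tau(t)/\mu_\tau(t)\big),$$

where the right side is zero if $\mu_\tau(t)=0$.

Since $\int d\tau/\tau=\frac14\ln g$ over the chosen range and $Q_I\le K$, there is a lag $\tau$ with

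$$\int_0^{n-\tau}e^{-\mathcal E_\tau/\mu_\tau}dt\lesssim1/\ln g .$$

The times at which $\mathcal E_\tau/\mu_\tau\le\frac12\ln\ln g$ thus have measure $\lesssim(\ln g)^{-1/2}$. At all other times, $\mu_\tau\le2\mathcal E_\tau/\ln\ln g$. Hence $\int\mu_\tau\,dt\lesssim\varepsilon$.

We next replace the difference quotient by the derivative. For $0<s\le\tau$, the Cauchy–Schwarz inequality, $f'\le g$ and (D3) give

$$\int_0^{n-\tau}\|\eta_{t+s}-\eta_t\|^2dt\le2s\,\mathbb E\int_If'(X)|\dot X|\,dt\lesssim\tau\sqrt{g\Lambda}\le g^{-1/4}\sqrt\Lambda .$$

Consequently $\int\|\Delta Y/\tau-\dot Y_t\|^2dt=o(\varepsilon)$. The square root of the smallest eigenvalue of a Gram matrix is a Lipschitz function of its vectors. The smallest eigenvalue for the pair $(Y_t,\dot Y_t)$ therefore also has integral $\lesssim\varepsilon$ over $I$. The largest eigenvalue is at most $5$, and the determinant equals $r^2(\|\eta_t\|^2-\theta^2)$. Together with (D3), this proves (D6).

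### 2. The recurrent input cannot stay small

Estimate (D6) says little where $r$ is small, which corresponds to rapid switching. We show that

$$R:=\max_{[2,3]}r\gtrsim1/\Lambda .\tag{D7}$$

We may assume $R\le1/10$. Let $\chi_t$ be $m_t$ clipped to the interval $[-10r(t),10r(t)]$. It is Lipschitz in time with constant $20$.

Where $r>0$, we have $\dot\chi=f_t-m_t$ except on the event $|m_t|\ge10r$. This event has probability at most $1/100$, because $\|m_t\|=r$. Therefore

$$\mathbb Ef_t\dot\chi_t\ge\|\eta_t\|^2-r-0.22 .$$

The same inequality holds at almost every zero of $r$, since there $\dot Y_t=0$ and hence $f_t=0$ almost surely.

We integrate over $[2,3]$ and then by parts. Each boundary term is at most $R$, so (D3) gives

$$0.78-o(1)-3R\le10\int_2^3r\,\mathbb Ef'(X)|\dot X|\,dt .$$

By the Cauchy–Schwarz inequality, (D3) and (D5), the integral is at most

$$(R\,\mathbb EL_I)^{1/2}\Big(\int_Ir\,\mathbb Ef'(X)\dot X^2dt\Big)^{1/2}\lesssim\sqrt{R\Lambda}.$$

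This proves (D7).

### 3. The outputs freeze

By (D7), there is a time $t_*\in[2,3]$ with $r(t_*)\ge r_0:=c_0/\Lambda$, for a constant $c_0>0$. We claim that, for large $g$ and $t\in I$,

$$r(t)\ge r_0\quad\Longrightarrow\quad|\theta(t)|\ge1-\iota .\tag{D8}$$

Let $s\in I$ with $|s-t|\le\Lambda^{-4}$. Between $s$ and $t$ we have $r\ge r_0/2$. By (D5) and (D4),

$$\|\eta_t-\eta_s\|^2\lesssim\Lambda\sqrt{\Lambda|t-s|}\le\Lambda^{-1/2},\qquad\|\nu_t-\nu_s\|\lesssim\Lambda^{-3}.$$

Thus $\theta(s)=\theta(t)+o(1)$. If (D8) failed, the integral in (D6) would be $\gtrsim\Lambda^{-6}$, which is much larger than $\varepsilon$. This proves the claim.

Suppose that $\theta(t_*)<0$. By (D4), (D8) and continuity, $r$ then increases backward in time at rate at least $1-\iota$, and $\theta$ stays negative. This gives $r(t_*-2)>1$, which is impossible. Hence $\theta(t_*)\ge1-\iota$.

Forward in time we then have $\dot r\ge1-\iota-r$. So $r$ cannot fall below $r_0$, and $\theta$ stays at least $1-\iota$. By (D2), $r\ge1-2\iota$ on $I'=[n_1,n]$.

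On $I'$, (D6) now reads $\int(1-\theta^2)\,dt\lesssim\varepsilon$. Let $G=\nu_n$, which is a standard normal variable. From (D4) and $\|\eta_t-\nu_t\|^2\le2(1-\theta)$ we obtain

$$\sup_{I'}\|\nu_t-G\|^2\lesssim\varepsilon,\qquad\int_{I'}\|\eta_t-G\|^2dt\lesssim\varepsilon .$$

In particular, $h(t):=\langle Y_t,G\rangle$ lies in $[1-3\iota,1]$ on $I'$.

Let a bar denote the time average over $I'$, and let $F=\bar f$ be the mean output of the neuron. Then $\mathbb EF^2=\|\bar\eta\|^2$, and by (D3)

$$\mathbb E(1-F^2)=\overline{1-\|\eta_t\|^2}+\overline{\|\eta_t-\bar\eta\|^2}\le\overline{1-\|\eta_t\|^2}+\overline{\|\eta_t-G\|^2}\lesssim\varepsilon .\tag{D9}$$

### 4. Frozen outputs require a large offset

Write $X_t=V_t+h(t)G$. The process $V$ is independent of $G$, and $\|V_t\|^2\le\|u_t\|^2+1$. For fixed $V$, the mean output is a function of $G$,

$$F(z)=\overline{f(V_t+h(t)z)},$$

which increases from $-1$ to $1$ and satisfies $F'(G)\le L_I$.

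We apply the Cauchy–Schwarz inequality in the form familiar from lower bounds on interface energies [14]. With $\gamma$ the standard normal density, (D9) gives

$$\varepsilon\gtrsim\mathbb EF'(G)^2\;\mathbb E\big(1-F(G)^2\big)\ge\Big(\mathbb E_V\int\gamma(z)\sqrt{1-F(z)^2}\,F'(z)\,dz\Big)^2 .\tag{D10}$$

Draw $V$, and then draw $z$ with density $F'(z)/2$. Under this law, $F(z)$ is uniform on $(-1,1)$. Moreover, $z$ is distributed as $(Z/g-V_T)/h(T)$, where $T$ is uniform on $I'$, $Z$ has density $\frac12\operatorname{sech}^2$, and $T$, $Z$, $V$ are independent. By (D2), its second moment satisfies

$$\mathbb Ez^2\le\frac{\overline{\|u_t\|^2}+2}{(1-3\iota)^2}\le\Big(1-\frac\delta2\Big)\Lambda+O(1).$$

The function $\ln(1-F^2)$ is integrable under the uniform law. Jensen's inequality therefore bounds the right side of (D10) from below by a constant times $e^{-\mathbb Ez^2}$. We conclude that

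$$\Lambda e^{-\Lambda}=\varepsilon\gtrsim e^{-(1-\delta/2)\Lambda},$$

which is false for large $g$. This contradiction proves (D1), and with it (12) and (13). ∎
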